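\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\diff{\mathrm{d}}
\newcommand\te{\theta}
\newcommand\vep{\varepsilon}
\newcommand\cF{\mathcal{F}}
\newcommand\est{\delta_f^{(n)}}

\begin{document}
\begin{frontmatter}
\title{On the Admissibility of Loss-Based Learning from Bernoulli Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bissiri and Walker attach a posterior distribution for a Bernoulli parameter to each loss function $f$ in a large class. We ask when its mean is an admissible estimator. This holds for every prior and every sample size if and only if $f$ is the logarithmic loss multiplied by one of the numbers $1,1/2,1/3,\dots$. For any other loss, one fixed prior makes the mean inadmissible at all large sample sizes. Three observations exclude learning faster than Bayes' rule, seven force the loss to be logarithmic, and both numbers are sharp. With more than two outcomes, the only multiplier that remains is $1$.
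\end{abstract}

\begin{keyword}
Admissibility\sep Hankel matrix\sep Learning rate\sep Loss function.
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper determines which loss-based rules for updating beliefs about a Bernoulli parameter always lead to admissible estimates and predictions. The rules are those of \citet{BW}. Given a prior $\pi$, a loss function $f$, and $k$ successes in $n$ trials, they replace the Bayesian posterior by
\begin{equation}\label{post}
\pi_f^{(n)}(\diff\te)\ \propto\ e^{-kf(\te)-(n-k)f(1-\te)}\,\pi(\diff\te).
\end{equation}
The choice $f=-M\ln$ raises the likelihood to the power $M$, now called the learning rate, and $M=1$ is Bayes' rule.

Bissiri and Walker look for a reason to use Bayes' rule when the observations are independent with a fixed unknown parameter. They show that consistency leaves an infinite dimensional class of losses. They then select $-M\ln$, and finally $M=1$, by informal arguments about the limiting posterior variance and the scale of the loss. In their setting there is also an exact requirement to try: no other estimator should have uniformly better risk than the mean of \eqref{post}.

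The conjugate case suggests that this requirement says nothing about $M$. Under a beta prior with parameters $(a,b)$ the mean is $(Mk+a)/(Mn+a+b)$. This is the Bayes estimator for the beta prior with parameters $(a/M,b/M)$, so it is admissible for all $M>0$. For general priors we find a different answer. The losses that always give an admissible mean form the discrete family
\[
f=-\frac1q\ln,\qquad q=1,2,3,\dots
\]
Thus the rates $1/2$ and $1/3$ never produce an inadmissible mean. The rate $2/5$ does so for every non-uniform histogram prior, as soon as $n$ is large.

Updates such as \eqref{post} were developed in general by \citet{BHW}, and methods for choosing the learning rate are given by \citet{GvO}, \citet{HW} and \citet{SM}. \citet{Ray} show that the rate does not affect the limiting distribution of the posterior mean, and \citet{McL} show that its effect on prediction vanishes in large samples. The closest question to ours is that of \citet{MT}, who show that a loss-based posterior is a Bayesian posterior \emph{for the same prior} only if the scaled loss is a negative log-likelihood. Admissibility asks less, since the mean need only be a Bayes estimator for \emph{some} prior. This is what lets in the rates $1/q$, and it means that excluding a loss requires ruling out all priors at once. We know of no earlier classification of losses or learning rates by admissibility.

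Our starting point is the classical description of admissible binomial estimators through moments; see \citet{Johnson} and \citet{SR}. The matrix problem that results resembles the theorem of \citet{FH}: the entrywise power $\alpha>0$ preserves positive semidefiniteness of matrices of order $N+1$ with positive entries exactly when $\alpha$ is an integer or $\alpha\ge N-1$. \citet{BGKP} treat the Hankel case. Our matrices are not entrywise powers, but we borrow from this literature the use of Schur products and of small perturbations of a matrix of rank one. Proofs are collected in the Appendix.

\section{Preliminaries}

Let $\cF$ be the class of non-negative functions $f\in C^1(0,1)$ such that
\[
w(x):=-xf'(x)\qquad\text{satisfies}\qquad w(x)=w(1-x)>0,\quad 0<x<1.
\]
These are the conditions under which \citet[Proposition 1]{BW} obtain consistency. Losses that differ by a constant are identified, so $w\equiv M$ means $f=-M\ln$. The Brier loss $f(x)=(1-x)^2$ has $w(x)=2x(1-x)$. For every $f\in\cF$,
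\begin{equation}\label{deriv}
\frac{\partial}{\partial x}\{yf(x)+(1-y)f(1-x)\}=\frac{w(x)}{x(1-x)}\,(x-y).
\end{equation}

A prior is a probability measure on $(0,1)$. Write $\est(k)$ for the mean of \eqref{post}. It is also the probability that the updated beliefs give to a success at the next trial. More generally, an estimator is a map $\delta:\{0,\dots,n\}\to(0,1)$. Its risk is measured with any fixed $g\in\cF$, by
\[
R(\te,\delta)=\sum_{k=0}^n\binom nk\te^k(1-\te)^{n-k}\{\te\,g(\delta(k))+(1-\te)\,g(1-\delta(k))\}.
\]
Up to a term free of $\delta$, this is the mean squared error when $g$ is the Brier loss, and the Kullback--Leibler prediction risk when $g=-\ln$. The estimator $\delta$ is admissible if no estimator has risk at most $R(\te,\delta)$ for all $\te\in(0,1)$ and smaller risk for some $\te$.

Throughout, $N=\lceil n/2\rceil$. To an estimator $\delta$ attach the numbers
\begin{equation}\label{ak}
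a_k=\prod_{j=0}^{k-1}\frac{\delta(j)}{1-\delta(j)},\qquad 0\le k\le n+1,
\end{equation}
and the Hankel matrices
\[
H_0=(a_{i+j})_{0\le i,j\le N},\qquad H_1=(a_{i+j+1})_{0\le i,j\le\lfloor n/2\rfloor}.
\]
The next statement is a form of the classical criterion. We include a proof for completeness.

\begin{proposition}\label{crit}
For an estimator $\delta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\delta$ is admissible;
\item[(ii)] for some probability measure $\tau$ on $[0,1]$, the numbers
\[
m_k=\int\te^k(1-\te)^{n+1-k}\,\tau(\diff\te),\qquad 0\le k\le n+1,
\]
are positive and satisfy $m_k=m_0a_k$;
\item[(iii)] $H_0$ and $H_1$ are positive semidefinite.
\end{enumerate}
\end{proposition}

Condition (ii) says that $\delta$ is the ordinary posterior mean under $\tau$. In particular, admissibility does not depend on $g$.

We call the loss $f$ \emph{admissible at $n$} if $\est$ is admissible for every prior. The exponential in \eqref{post} is bounded and continuous, so by (iii) the priors for which $\est$ is admissible form a weakly closed set. The definition is therefore unchanged if we use only priors with a positive continuous density, or only priors with finite support.

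As an example, take $f=-2\ln$, $n=3$, and equal prior masses at $1/3$ and $2/3$. Then $\est=(22/65,\,2/5,\,3/5,\,43/65)$, and the estimator $(0.31,\,0.42,\,0.58,\,0.69)$ has smaller mean squared error at every $\te$.

\section{Theory}

We first find the losses that are admissible at all sample sizes. We then ask how much a single sample size reveals, and use the answer to single out Bayes' rule.

\subsection{Admissibility at all sample sizes}

At the rate $1/q$, the mean of \eqref{post} is an ordinary posterior mean. The prior that produces it averages the log-odds of $q$ copies of the parameter.

\begin{proposition}\label{copies}
Let $f=-q^{-1}\ln$, with $q$ a positive integer, and let $\pi$ be any prior. On $(0,1)^q$ put
\[
S=\prod_{l=0}^{q-1}\te_l^{1/q},\qquad T=\prod_{l=0}^{q-1}(1-\te_l)^{1/q}.
\]
Let $\tau_n$ be the law of $S/(S+T)$ under the probability measure proportional to
\[
(S+T)^{n+1}\prod_{l=0}^{q-1}\te_l^{\,l/q}(1-\te_l)^{(q-1-l)/q}\,\pi(\diff\te_l).
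\]
Then $\est$ is the ordinary posterior mean under $\tau_n$, and it is admissible.
\end{proposition}

The converse is local. Say that a density has a \emph{jump} at a point of $(0,1)$ if its one-sided limits there exist and differ.

\begin{proposition}\label{jump}
Let $f\in\cF$, and let $\pi$ have a bounded density with a jump at $\te_*$. If $1/w(\te_*)$ is not an integer, then $\est$ is inadmissible for all sufficiently large $n$.
\end{proposition}

One prior can therefore test all losses. Let $\pi_*$ be any prior with a bounded density whose jumps are dense in $(0,1)$. An example is the density proportional to $1+\sum_j2^{-j}\mathbb I\{\te>s_j\}$, where $s_1,s_2,\dots$ are the rationals in $(0,1)$.

\begin{theorem}\label{main}
For $f\in\cF$, the following are equivalent:
\begin{enumerate}
\item[(i)] $f=-q^{-1}\ln$ for a positive integer $q$;
\item[(ii)] $f$ is admissible at every $n$;
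\item[(iii)] under the prior $\pi_*$, the estimator $\est$ is admissible for infinitely many $n$.
\end{enumerate}
If these conditions fail, then the densities for which $\est$ is inadmissible for infinitely many $n$ form a dense $G_\delta$ subset of the positive continuous densities on $[0,1]$, with the uniform metric.
\end{theorem}

The last assertion shows that the failure is also typical among continuous priors.

\subsection{Admissibility at one sample size}

\begin{theorem}\label{fixed}
Let $f\in\cF$.
\begin{enumerate}
\item[(a)] If $n=1$ or $2$, then $f$ is admissible at $n$.
\item[(b)] If $n=3$ or $4$, then $f$ is admissible at $n$ if and only if $w\le1$.
\item[(c)] If $n=5$ or $6$, then $f$ is admissible at $n$ if and only if $w\equiv1$ or $w\le1/2$.
\item[(d)] If $n\ge7$ and $f$ is admissible at $n$, then $f=-M\ln$, where $1/M$ is an integer or $1/M>N-1$.
\item[(e)] For each $n$ there is a finite $A_n$ such that $-M\ln$ is admissible at $n$ whenever $1/M\ge A_n$.
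\end{enumerate}
\end{theorem}

For instance, the Brier loss is admissible at $n$ exactly when $n\le6$. So seven is the smallest sample size that forces the logarithm. By (e), no finite set of sample sizes forces $1/M$ to be an integer.

\subsection{The choice of the learning rate}

Suppose that the true parameter is $\te_0$ and that the prior has a positive continuous density. By \citet[Proposition 3]{BW}, the variance $V_f$ of \eqref{post} satisfies
\begin{equation}\label{var}
nV_f\longrightarrow\frac{\te_0(1-\te_0)}{w(\te_0)}\qquad\text{almost surely}.
\end{equation}
This limit has no minimum over $\cF$, since multiplying $f$ by a large constant makes it arbitrarily small. Admissibility supplies a constraint under which the minimum exists.

Fix any $n_0\ge3$. By Theorem \ref{fixed}, every loss admissible at $n_0$ has $w\le1$. Hence \emph{among the losses admissible at $n_0$, the loss $-\ln$ minimizes the limit in \eqref{var} for all $\te_0$ simultaneously, and it is the only one to do so}. If $n_0\ge5$, every other such loss has a limit at least twice as large, at every $\te_0$. This criterion fixes both the logarithm and the value $M=1$.

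\subsection{More than two outcomes}

The rates $1/2,1/3,\dots$ do not survive in the multinomial model. Let $\te=(\te_1,\dots,\te_r)$ lie in the open simplex, and let $k_1,\dots,k_r$ be the counts in $n$ trials.

\begin{proposition}\label{multi}
Fix $r\ge3$, $n\ge1$ and $M>0$. The mean of the distribution proportional to $\prod_i\te_i^{Mk_i}\,\pi(\diff\te)$ is admissible under squared Euclidean loss for every prior $\pi$ if and only if $M=1$.
\end{proposition}

\section{Discussion}

Admissibility refers only to independent observations with a fixed parameter, which is the setting in which Bissiri and Walker sought to justify Bayesian updating. It reduces their class of losses to a sequence, and Bayes' rule is the member of the sequence that learns fastest.

The results do not measure how much a dominating estimator gains, and the asymptotic results cited in Section 1 suggest that the gain is small in large samples. They also treat each sample size as a separate problem, so the prior $\tau_n$ in Proposition \ref{copies} is allowed to depend on $n$.

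The classification is complete for all sample sizes taken together, and for each $n\le6$. For a single $n\ge7$ we have not settled the non-integer values of $1/M$ between $N-1$ and $A_n$, and our value of $A_n$ is very large. Parts (a)--(c) of Theorem \ref{fixed} and the analogy with \citet{FH} lead us to conjecture that $A_n=N-1$ suffices.

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{crit}]
Assume (i). For $\te\in[0,1]$ let $V(\te)\in\mathbb R^{n+1}$ have coordinates $\te^k(1-\te)^{n-k}(\delta(k)-\te)$. Suppose that $0$ is outside the convex hull of the compact set $V([0,1])$. Then some vector $h$ has $h\cdot V(\te)\le-1$ for all $\te$. By \eqref{deriv} applied to $g$, the derivative of $R(\te,\delta)$ in $\delta(k)$ is $\lambda_kV_k(\te)$, with $\lambda_k>0$ free of $\te$. Replacing each $\delta(k)$ by $\delta(k)+\vep h_k/\lambda_k$ changes the risk by at most $-\vep+o(\vep)$, uniformly in $\te$. This contradicts (i).

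Hence $\int V\diff\tau=0$ for some probability measure $\tau$. This reads
\[
\delta(k)\,m_k=(1-\delta(k))\,m_{k+1},\qquad 0\le k\le n,
\]
so $m_k=m_0a_k$. Since $\sum_k\binom{n+1}km_k=1$, we have $m_0>0$, and (ii) holds.

Assume (ii). For any estimator $\delta'$,
\[
\int R(\te,\delta')\,\tau(\diff\te)=\sum_k\binom nk\{m_{k+1}g(\delta'(k))+m_kg(1-\delta'(k))\}.
\]
By \eqref{deriv}, this is minimized only by $\delta'(k)=m_{k+1}/(m_k+m_{k+1})=\delta(k)$. Risks are continuous on $[0,1]$, so no other estimator dominates $\delta$. This gives (i).

Finally, as $\tau$ ranges over finite measures, the vectors $(m_k)$ form a closed convex cone. By separation, $(a_k)$ belongs to it if and only if $\sum\gamma_ka_k\ge0$ whenever $\sum\gamma_k\te^k(1-\te)^{n+1-k}\ge0$ on $[0,1]$, that is, whenever $\sum\gamma_kt^k\ge0$ on $[0,\infty)$. The polynomials of degree at most $n+1$ that are non-negative on $[0,\infty)$ are the sums of terms $P(t)^2$ and $tQ(t)^2$ of degree at most $n+1$. So (ii) and (iii) are equivalent.
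\end{proof}

\begin{proof}[Proof of Proposition \ref{copies}]
For $0\le j\le n+q$ put
\[
B_j=\int\te^{j/q}(1-\te)^{(n+q-j)/q}\,\pi(\diff\te).
\]
Then $\est(k)/(1-\est(k))=B_{k+q}/B_k$. For $0\le k\le n+1$, the moment $m_k$ of $\tau_n$ equals, up to a positive factor free of $k$,
\[
\int S^kT^{n+1-k}\prod_{l=0}^{q-1}\te_l^{\,l/q}(1-\te_l)^{(q-1-l)/q}\,\pi(\diff\te_l)=\prod_{l=0}^{q-1}B_{k+l}.
\]
Thus $m_{k+1}/m_k=B_{k+q}/B_k$, and Proposition \ref{crit}(ii) holds.
\end{proof}

The next proof passes to a normal limit. It uses the familiar idea that a generalized Bayes estimator of a normal mean is the logarithmic derivative of a Laplace transform; see \citet{SC} and, for a recent use, \citet{DP}. We need the following theorem \citep{Widder}. If $\Lambda$ is continuous on $\mathbb R$ and all matrices $(\Lambda(x_i+x_j))$ are positive semidefinite, then $\Lambda(x)=\int e^{xs}\rho(\diff s)$ on $\mathbb R$ for a positive measure $\rho$. In particular, $\Lambda$ extends to an entire function.

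\begin{proof}[Proof of Proposition \ref{jump}]
Let $p$ be the density, and let $p_-\ne p_+$ be its one-sided limits at $\te_*$. Put $M=w(\te_*)$, $\sigma^2=\te_*(1-\te_*)$, and
\[
G(x)=p_-\int_{-\infty}^{-x}e^{-Mh^2/2}\diff h+p_+\int_{-x}^{\infty}e^{-Mh^2/2}\diff h.
\]
The function $G$ is positive on $\mathbb R$, and $G'(x)=(p_+-p_-)e^{-Mx^2/2}$.

We first find the limit of $\est$ near $\te_*$. With $y=k/n$, the density of \eqref{post} is proportional to $e^{-nd(\te,y)}p(\te)$, where by \eqref{deriv}
\[
d(\te,y)=\int_y^\te\frac{w(s)}{s(1-s)}(s-y)\,\diff s.
\]
Choose $\eta>0$ with $[\te_*-2\eta,\te_*+2\eta]\subset(0,1)$. There is $c>0$ such that, for $|y-\te_*|\le\eta$ and all $\te\in(0,1)$,
\begin{equation}\label{quad}
d(\te,y)\ge c\min(|\te-y|,\eta)^2\ge c\eta^2(\te-y)^2.
\end{equation}
Write $x_{n,k}=\sqrt n(k/n-\te_*)/\sigma$, and let $k=k_n$ be such that $x_{n,k}\to x$. Substitute $\te=y+\sigma h/\sqrt n$. Then $nd(\te,y)\to Mh^2/2$, while $p(\te)$ tends to $p_+$ for $h>-x$ and to $p_-$ for $h<-x$. By \eqref{quad} and dominated convergence, the posterior mean of $h$ tends to $G'(x)/\{MG(x)\}$. As the sequence $k_n$ was arbitrary,
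\[
\est(k)=\te_*+\frac{\sigma}{\sqrt n}\{\gamma(x_{n,k})+o(1)\},\qquad \gamma(x):=x+\frac{G'(x)}{MG(x)},
\]
uniformly while $x_{n,k}$ stays in a bounded set. With $t_*=\te_*/(1-\te_*)$, this gives
\[
\ln\frac{a_{k+1}}{t_*a_k}=\frac{\gamma(x_{n,k})+o(1)}{\sigma\sqrt n}.
\]
The points $x_{n,k}$ have spacing $1/(\sigma\sqrt n)$, so sums of these terms are Riemann sums. Put $l=\lfloor n\te_*/2\rfloor$. Whenever $j/(\sigma\sqrt n)\to x$,
\begin{equation}\label{lam}
\frac{a_{2l+j}}{t_*^{\,j}a_{2l}}\longrightarrow\Lambda(x):=\exp\int_0^x\gamma(s)\,\diff s.
\end{equation}

Suppose that $\est$ is admissible for infinitely many $n$. Given distinct real numbers $x_1,\dots,x_m$, the indices $l+\lfloor x_i\sigma\sqrt n\rfloor$ are distinct and lie in $\{0,\dots,N\}$ for large $n$. Along the admissible sample sizes, the corresponding principal submatrix of $H_0$ is positive semidefinite. Rescaling its rows and columns and using \eqref{lam}, we see that $(\Lambda(x_i+x_j))$ is positive semidefinite. Hence $\Lambda$ is entire, and
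\begin{equation}\label{res}
\frac{\Lambda'(z)}{\Lambda(z)}=z+\frac{G'(z)}{MG(z)}
\end{equation}
holds as an identity of meromorphic functions.

The function $G$ is entire of order two, and $G'$ has no zeros. If $G$ had no zeros, Hadamard's theorem would give $G=e^P$ with $P$ a polynomial. Then $P'$ would have no zeros, so $P$ would be linear, contrary to the formula for $G'$. Thus $G$ has a complex zero, and this zero is simple. The right side of \eqref{res} has residue $1/M$ there. The residue of the left side is the order of vanishing of $\Lambda$. So $1/M$ is an integer, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{copies} shows that (i) implies (ii), and (ii) clearly implies (iii). Under (iii), Proposition \ref{jump} shows that the continuous function $1/w$ takes integer values on a dense set. It is therefore a constant integer, which is (i).

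Suppose that (i) fails, and choose $\te_*$ such that $1/w(\te_*)$ is not an integer. The positive continuous densities form an open subset of a closed affine subspace of $C[0,1]$, hence a Baire space. Let $O_m$ consist of those for which $\est$ is inadmissible for some $n\ge m$. By Proposition \ref{crit}(iii), $O_m$ is open.

To see that $O_m$ is dense, take a positive continuous density $p$ and $0<\eta<\min p$. Consider the density
\[
p+\eta\Big(\chi-\int_0^1\chi\Big),
\]
where $\chi$ is the indicator of $(\te_*,1]$. By Proposition \ref{jump}, it makes $\est$ inadmissible for some $n\ge m$. For this $n$, inadmissibility persists when $\chi$ is replaced by a continuous function with values in $[0,1]$ that is close enough to $\chi$ in $L^1$. The resulting density lies in $O_m$ and is within $\eta$ of $p$. So $\bigcap_mO_m$ is a dense $G_\delta$ set.
\end{proof}

The proof of Theorem \ref{fixed} uses a change of variable and four lemmas. Put
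\[
u=e^{f(1-\te)-f(\te)},\qquad t=\frac{\te}{1-\te}.
\]
Then $\diff\ln u/\diff\te=w(\te)/\{\te(1-\te)\}$. So $u$ ranges over an open interval $U\subset(0,\infty)$, and $t=\psi(u)$ for an increasing function $\psi$ with
\begin{equation}\label{slope}
\frac{\diff\ln\psi}{\diff\ln u}=\frac1{w(\te)}.
\end{equation}
Let $\pi$ have finite support, and let $\mu$ be the image of $(1-\te)e^{-nf(1-\te)}\pi(\diff\te)$ under $\te\mapsto u$. Up to a constant factor, every non-zero positive measure on $U$ with finite support arises in this way. The numbers \eqref{ak} for $\est$ are
\begin{equation}\label{abc}
a_k=\prod_{j=0}^{k-1}\frac{c_j}{b_j},\qquad b_j=\int u^j\,\mu(\diff u),\quad c_j=\int u^j\psi(u)\,\mu(\diff u).
\end{equation}
We use \eqref{abc} to define $a_k$ for all $k\ge0$, and we let $L$ be the linear functional on polynomials with $L[t^k]=a_k$. If $f$ is admissible at $n$, then $L[P^2]\ge0$ for every such $\mu$ and every real polynomial $P$ of degree at most $N$.

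Rescaling $u$ does not change $a_k$. Multiplying $\psi$ by $c>0$ multiplies $a_k$ by $c^k$, which does not affect semidefiniteness. So any chosen point of $U$ may be taken to be $1$, with $\psi(1)=1$.

\begin{lemma}\label{two}
If $f$ is admissible at $n$, then $1/w$ is a constant integer, or $1/w\ge N-1$ everywhere.
\end{lemma}

\begin{proof}
Let $\alpha>0$ be the slope of a chord of the graph of $\ln\psi$ against $\ln u$. After rescaling, its endpoints are $1$ and $z>1$, with $\psi(1)=1$ and $\psi(z)=z^\alpha$. Suppose that $\alpha<N-1$ and that $\alpha$ is not an integer.

We use the basic binomial series, as in \citet[Section 6]{Berg}:
\[
\Phi(x)=\sum_{m\ge0}C_mx^m,\qquad C_m=\prod_{j=0}^{m-1}\frac{z^\alpha-z^j}{z^{j+1}-1}.
\]
It converges near $0$, and comparison of coefficients gives
\[
(1+x)\Phi(zx)=(1+z^\alpha x)\Phi(x).
\]
Let $\mu$ have mass $1$ at $1$ and a small mass $\vep$ at $z$. For $k\le2N$,
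\[
a_k=\prod_{j=0}^{k-1}\frac{1+\vep z^{j+\alpha}}{1+\vep z^j}=\frac{\Phi(\vep z^k)}{\Phi(\vep)}.
\]
Put $l=\lfloor\alpha\rfloor+2\le N$ and $P(t)=\prod_{j=0}^{l-1}(t-z^j)$. Then
\[
\Phi(\vep)L[P^2]=\sum_{m\ge0}C_m\vep^mP(z^m)^2=C_lP(z^l)^2\vep^l+O(\vep^{l+1}).
\]
Exactly one factor of $C_l$ is negative. So $L[P^2]<0$ for small $\vep$, a contradiction.

Every chord slope is therefore an integer or at least $N-1$. The chord slopes form an interval, being the values of a continuous function on the connected set $\{(u,v)\in U^2:u<v\}$. So they all equal one integer, or they are all at least $N-1$. Now use \eqref{slope}.
\end{proof}

\begin{lemma}\label{three}
If $f$ is admissible at some $n\ge7$, then $w$ is constant.
\end{lemma}

\begin{proof}
Take three distinct points of $U$ in geometric progression. Rescale them to $1/x,\,1,\,x$, with $\psi(1)=1$. Let $y$ be close to $1/x$ but different from it, and put $X=\psi(x)$ and $Y=\psi(y)$. Let $\mu$ have masses $1,\vep,\eta$ at $1,x,y$. Then
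\[
a_k=\prod_{j=0}^{k-1}\frac{1+\vep Xx^j+\eta Yy^j}{1+\vep x^j+\eta y^j}.
\]
Define
\[
A=\frac{X-1}{x-1},\qquad B=\frac{Y-1}{y-1},\qquad C=\frac{XY-1}{xy-1}.
\]
Expanding the logarithms and summing the geometric progressions, we get
\[
\begin{split}
\ln a_k={}&\vep A(x^k-1)+\eta B(y^k-1)-\frac{\vep^2}2\,\frac{X^2-1}{x^2-1}(x^{2k}-1)\\
&-\vep\eta\,C\{(xy)^k-1\}+O(\vep^3+\vep^2\eta+\eta^2).
\end{split}
\]
So in the expansion of $a_k$, the coefficients of $1,\vep,\vep^2$ and $\eta$ are linear combinations of the sequences $1,x^k,x^{2k},y^k$. The coefficient of $\vep\eta$ is such a combination plus $(AB-C)(xy)^k$.

Since $N\ge4$, we may take $P(t)=(t-1)(t-x)(t-x^2)(t-y)$. With $\eta=\vep^{3/2}$,
\[
0\le L[P^2]=(AB-C)P(xy)^2\vep^{5/2}+O(\vep^3).
\]
Here $P(xy)\ne0$, so $C\le AB$.

Let $y\to1/x$. The product $AB$ stays bounded. If $\psi(x)\psi(1/x)\ne1$, then $C\to+\infty$ from one of the two sides, which is impossible. Hence $\psi(x)\psi(1/x)=1$. This says that the continuous function $s\mapsto\ln\psi(e^s)$ is midpoint affine. It is therefore affine, and $w$ is constant by \eqref{slope}.
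\end{proof}

\begin{lemma}\label{small}
Let $1\le N\le3$, and let $\psi$ be a positive function such that $\psi(u)/u^{N-1}$ is non-decreasing. Then, for every $\mu$ with finite support and every $k\ge0$, the matrix $(a_{k+i+j})_{0\le i,j\le N}$ given by \eqref{abc} is positive semidefinite.
\end{lemma}

\begin{proof}
If $\mu$ has one atom, then $(a_k)$ is geometric and the claim is clear. Assume that it has at least two. Replacing $\psi(u)$ by $\psi(u)u^\eta$ and letting $\eta\downarrow0$ at the end, we may assume that $\psi(u)/u^{N-1}$ is strictly increasing.

Let $\mathcal M$ be the set of sequences $s_k=\sum_i\gamma_iv_i^k$ with finitely many terms, $\gamma_i\ge0$ and $v_i>0$. It is closed under sums, products and shifts. If $(s_k)\in\mathcal M$, then
\begin{equation}\label{lc}
s_ks_{k+2}-s_{k+1}^2=\sum_{i<j}\gamma_i\gamma_j(v_i-v_j)^2(v_iv_j)^k
\end{equation}
also defines a member of $\mathcal M$. The sequences $(b_k)$ and $(c_k)$ belong to $\mathcal M$. For $l\ge1$ and $0\le m\le N-1$,
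\begin{equation}\label{cov}
\begin{split}
&c_{k+l}b_{k+m}-c_kb_{k+l+m}\\
&\qquad=\frac12\iint(uv)^{k+m}(u^l-v^l)\Big\{\frac{\psi(u)}{u^m}-\frac{\psi(v)}{v^m}\Big\}\mu(\diff u)\mu(\diff v)
\end{split}
\end{equation}
defines a strictly positive member of $\mathcal M$.

Put $D_m(k)=\det(a_{k+i+j})_{0\le i,j<m}$. It suffices to show that $D_m(k)>0$ for $1\le m\le N+1$ and all $k$. We use the Desnanot--Jacobi identity
\begin{equation}\label{dj}
D_{m+1}(k)D_{m-1}(k+2)=D_m(k)D_m(k+2)-D_m(k+1)^2.
\end{equation}

Clearly $D_1(k)=a_k>0$. Put $e_k=a_k/b_k$ and $W_k=c_{k+1}b_k-c_kb_{k+1}$. By \eqref{cov} with $(l,m)=(1,0)$, we have $(W_k)\in\mathcal M$ and
\[
D_2(k)=e_ke_{k+1}W_k>0.
\]

Let $N\ge2$, and put $h_k=e_k/b_{k+1}$. Since $e_{k+1}/e_k=c_k/b_{k+1}$, identity \eqref{dj} gives $D_3(k)=h_kh_{k+1}h_{k+2}Z_k$, where
\[
\begin{split}
Z_k&=c_{k+2}b_{k+1}W_kW_{k+2}-c_kb_{k+3}W_{k+1}^2\\
&=c_{k+2}b_{k+1}(W_kW_{k+2}-W_{k+1}^2)+(c_{k+2}b_{k+1}-c_kb_{k+3})W_{k+1}^2.
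\end{split}
\]
By \eqref{lc}, and by \eqref{cov} with $(l,m)=(2,1)$, the sequence $(Z_k)$ is a strictly positive member of $\mathcal M$. Hence $D_3(k)>0$.

Let $N=3$. The ratio $h_{k+1}/h_k=c_k/b_{k+2}$ is strictly increasing, by \eqref{cov} with $(l,m)=(1,2)$. The sequence $(Z_k)$ is log-convex, by \eqref{lc}. So $D_3(k)$ is strictly log-convex in $k$, and \eqref{dj} gives $D_4(k)>0$.
\end{proof}

\begin{lemma}\label{large}
Put $K=(n+1)(n+2)/2$ and $J=\binom{K+2n+1}{2n+1}$. If $1/M\ge n+J$, then $-M\ln$ is admissible at $n$.
\end{lemma}

\begin{proof}
Put $\alpha=1/M$, so that $\psi(u)=u^\alpha$. By Proposition \ref{copies}, we may assume that $\alpha$ is not an integer. Suppose that Proposition \ref{crit}(iii) fails for some $\mu$ with finite support. Only the $2n+2$ integrals $b_0,\dots,b_n,c_0,\dots,c_n$ are involved. By Carath\'eodory's theorem for cones, we may take $\mu$ to have at most $2n+2$ atoms $u_i$. It has at least two, since one atom satisfies (iii).

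Keep this $\mu$ fixed. Put $m(s)=\int u^s\mu(\diff u)$ and, for $\beta\ge0$,
\[
a_k(\beta)=\prod_{j=0}^{k-1}\frac{m(j+\beta)}{m(j)}.
\]
Let $H_0(\beta)$ and $H_1(\beta)$ be the corresponding matrices. Call $\beta$ good if both are positive semidefinite, and bad otherwise. Thus $\alpha$ is bad. By telescoping,
\begin{equation}\label{step}
a_k(\beta+1)=a_k(\beta)\,m(k+\beta)/m(\beta).
\end{equation}
The Schur product theorem shows that $\beta+1$ is good whenever $\beta$ is good. So $\alpha-j$ is bad for every integer $j$ with $0\le j<\alpha$.

Let $q\ge n+1$ be an integer. By \eqref{step}, $a_k(q)$ is the $k$th moment of a product of $q$ independent positive random variables, each with the same support as $\mu$. This product takes at least $q+1$ values, so $H_0(q)$ and $H_1(q)$ are positive definite. If also $q\le\lfloor\alpha\rfloor$, then $(q,q+1)$ contains a bad point. By continuity of eigenvalues, it then contains a zero of
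\[
D(\beta)=\det H_0(\beta)\,\det H_1(\beta).
\]
So $D$ is not identically zero, and it has at least $\lfloor\alpha\rfloor-n\ge J$ real zeros.

On the other hand, $a_k(\beta)$ is a homogeneous polynomial of degree $k$ in the numbers $u_i^\beta$. Hence $D$ is a homogeneous polynomial in them of degree $0+1+\dots+(n+1)=K$. It is therefore a linear combination of at most $J$ real exponentials in $\beta$. By Rolle's theorem, a non-zero combination of this kind has at most $J-1$ real zeros. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
In (a), (b) and (c) we have $N=1,2$ and $3$, respectively. If $1/w\ge N-1$, then $\psi(u)/u^{N-1}$ is non-decreasing by \eqref{slope}. Lemma \ref{small} with $k=0,1$ then shows that $H_0$ and $H_1$ are positive semidefinite for all priors with finite support, which is enough. The case $w\equiv1$ is covered by Proposition \ref{copies}. Necessity in (b) and (c) is Lemma \ref{two}. Part (d) follows from Lemmas \ref{two} and \ref{three}. Part (e) is Lemma \ref{large}, with $A_n=n+J$.
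\end{proof}

\begin{proof}[Proof of Proposition \ref{multi}]
For $M=1$ the mean is the unique Bayes estimator, so it is admissible.

Conversely, suppose that the mean $\delta=(\delta_1,\dots,\delta_r)$ is admissible. Write $\te^k=\prod_i\te_i^{k_i}$, and let $e_i$ now denote the $i$th unit vector. Apply the separation argument of Proposition \ref{crit} to the vector with coordinates $\te^k(\delta_i(k)-\te_i)$. It gives a probability measure $\tau$ on the closed simplex whose moments $F(k)=\int\te^k\tau(\diff\te)$ satisfy
\[
F(k+e_i)=\delta_i(k)F(k),\qquad k_1+\dots+k_r=n.
\]
At least one of these $F(k)$ is positive. If $F(k)>0$, then $F(k+e_i)>0$, and so $F(k+e_i-e_j)>0$ whenever $k_j\ge1$. Hence all of them are positive.

Fix a vector $l$ of counts with sum $n-1$. Then
\[
\delta_j(l+e_i)F(l+e_i)=F(l+e_i+e_j)=\delta_i(l+e_j)F(l+e_j).
\]
Also $\delta_j(l+e_i)=C_{ij}/\sum_sC_{is}$, where $C_{ij}=\int\te_i^M\te_j\,\te^{Ml}\pi(\diff\te)$. Multiplying the identities for $(i,j)=(1,2),(2,3),(3,1)$ gives
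\begin{equation}\label{cycle}
C_{12}C_{23}C_{31}=C_{21}C_{32}C_{13}.
\end{equation}
Choose $\pi$ so that $\te^{Ml}\pi(\diff\te)$ has masses in the ratio $1:\vep$ at the points $(1,\dots,1)/r$ and $(x_1,\dots,x_r)/r$, with $x_1,x_2,x_3$ distinct. Then $C_{ij}$ is proportional to $1+\vep x_i^Mx_j$. If \eqref{cycle} holds for all $\vep>0$, its linear terms give
\[
x_1^Mx_2+x_2^Mx_3+x_3^Mx_1=x_2^Mx_1+x_3^Mx_2+x_1^Mx_3.
\]
This says that the three points $(x_i,x_i^M)$ are collinear. For $M\ne1$ the function $x^M$ is strictly convex or strictly concave, so $M=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Belton et al.(2022)]{BGKP}
Belton, A., Guillot, D., Khare, A., Putinar, M., 2022. Moment-sequence transforms. J. Eur. Math. Soc. 24, 3109--3160.

\bibitem[Berg(2007)]{Berg}
Berg, C., 2007. On powers of Stieltjes moment sequences, II. J. Comput. Appl. Math. 199, 23--38.

\bibitem[Bissiri et al.(2016)]{BHW}
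Bissiri, P.G., Holmes, C.C., Walker, S.G., 2016. A general framework for updating belief distributions. J. R. Stat. Soc. Ser. B 78, 1103--1130.

\bibitem[Bissiri and Walker(2010)]{BW}
Bissiri, P.G., Walker, S.G., 2010. On Bayesian learning from Bernoulli observations. J. Statist. Plann. Inference 140, 3520--3530.

\bibitem[Datta and Polson(2025)]{DP}
Datta, J., Polson, N.G., 2025. Polynomial log-marginals and Tweedie's formula: when is Bayes possible? arXiv:2509.05823.

\bibitem[FitzGerald and Horn(1977)]{FH}
FitzGerald, C.H., Horn, R.A., 1977. On fractional Hadamard powers of positive definite matrices. J. Math. Anal. Appl. 61, 633--642.

\bibitem[Gr\"unwald and van Ommen(2017)]{GvO}
Gr\"unwald, P., van Ommen, T., 2017. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. Bayesian Anal. 12, 1069--1103.

\bibitem[Holmes and Walker(2017)]{HW}
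Holmes, C.C., Walker, S.G., 2017. Assigning a value to a power likelihood in a general Bayesian model. Biometrika 104, 497--503.

\bibitem[Johnson(1971)]{Johnson}
Johnson, B.McK., 1971. On the admissible estimators for certain fixed sample binomial problems. Ann. Math. Statist. 42, 1579--1587.

\bibitem[McAlinn and Takanashi(2026)]{MT}
McAlinn, K., Takanashi, K., 2026. When is generalized Bayes Bayesian? A decision-theoretic characterization of loss-based updating. arXiv:2602.01573.

\bibitem[McLatchie et al.(2024)]{McL}
McLatchie, Y., Fong, E., Frazier, D.T., Knoblauch, J., 2024. Predictive performance of power posteriors. arXiv:2408.08806.

\bibitem[Ray et al.(2023)]{Ray}
Ray, R., Avella Medina, M., Rush, C., 2023. Asymptotics for power posterior mean estimation. arXiv:2310.07900.

\bibitem[Skibinsky and Rukhin(1989)]{SR}
Skibinsky, M., Rukhin, A.L., 1989. Admissible estimators of binomial probability and the inverse Bayes rule map. Ann. Inst. Statist. Math. 41, 699--716.

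\bibitem[Strawderman and Cohen(1971)]{SC}
Strawderman, W.E., Cohen, A., 1971. Admissibility of estimators of the mean vector of a multivariate normal distribution with quadratic loss. Ann. Math. Statist. 42, 270--296.

\bibitem[Syring and Martin(2019)]{SM}
Syring, N., Martin, R., 2019. Calibrating general posterior credible regions. Biometrika 106, 479--486.

\bibitem[Widder(1934)]{Widder}
Widder, D.V., 1934. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. Bull. Amer. Math. Soc. 40, 321--326.

\end{thebibliography}
\end{document}
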